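# Central limit theorems for degree-preserving null models of directed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Significance tests on networks commonly treat a Z-score, measured against degree-preserving randomisations, as a Gaussian variable. We justify this for uniformly random directed graphs under a hub condition, which says that every link can be swapped with most other links. The condition admits sparse power laws with any exponent above 2, and regular graphs of small constant density. Under it, every polynomial observable of fixed degree obeys a central limit theorem once its standard deviation exceeds the influence of individual links by a power of the system size. For bounded linear observables, such as degree-degree correlation profiles, we obtain a variance formula, the optimal Berry–Esseen rate and the relative accuracy of small p-values. We deduce that feed-forward loop counts are asymptotically Gaussian in scale-free ensembles with exponent between 2 and 3 and comparable in- and out-degrees. For arbitrary degrees and link weights, we prove normal approximation for link counts whose standard deviation is large compared with the number of nodes needed to cover the counted pairs.

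## I. INTRODUCTION

A pattern in a real network is usually judged against the uniform distribution on all networks with the same degrees. One estimates the null mean $\langle X\rangle$ and standard deviation $\sigma$ of an observable $X$ from randomised copies, and reports the Z-score $X^*=(X-\langle X\rangle)/\sigma$. Degree correlation profiles [1] and network motifs [2] are assessed in this way. Reported scores often lie far outside the range explored by the copies. Turning them into p-values then requires knowing the shape of the null distribution.

Roberts and Coolen [3], building on [4], showed how to produce unbiased copies of a directed network. Their central quantity is the mobility, the number of swaps that a graph admits. They gave a condition on the degrees under which it is nearly constant, and closed by asking how much a small p-value tells us. Swap processes on binary matrices are now known to mix rapidly [5]. Here we address a prerequisite of their question: whether the Gaussian p-value is correct in the null model itself.

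Existing central limit theorems mostly concern undirected graphs. They cover local statistics of the sparse configuration multigraph [6], and certain counts in simple graphs under moment conditions that exclude infinite variance [7,8]. In $d$-regular graphs on $N$ nodes, triangle counts are known to be Gaussian for diverging $d=O(\sqrt N)$ [9] and in the dense range starting at $N/\log N$ [10]. For uniform graphs with fat tails, link probabilities and the leading order of the triangle count are known [11,12]. We know of no corresponding fluctuation theory.

Let $m$ be the number of links. Let $J_s$ be the sum of the $k^{\rm in}_{\max}$ largest out-degrees, and $J_r$ the sum of the $k^{\rm out}_{\max}$ largest in-degrees. Our *hub condition* is

$$\eta:=J/m\le\eta_0,\qquad J=J_r+J_s, \tag{1}$$

where $\eta_0$ is a small absolute constant. By Cauchy–Schwarz,

$$\eta^2\le \frac{2}{m^2}\Big(k^{\rm in}_{\max}\sum_j (k_j^{\rm out})^2+k^{\rm out}_{\max}\sum_i (k_i^{\rm in})^2\Big),$$

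so the criterion of [3] for nearly constant mobility implies (1). If $m\asymp N$ and the $a$-th largest degrees are $O((N/a)^{\beta})$ with $\beta<1$, then $\eta=O(N^{-(1-\beta)^2})$. This covers every power-law exponent $\gamma=1+1/\beta>2$.

In this paper we apply the idea of mobility to a single link, and obtain an exact identity that can be iterated. Under (1), it bounds all cumulants of polynomial observables (Theorem 1), gives sharp results for linear observables (Theorem 2), and yields central limit theorems for motifs in specific ensembles (Theorem 3). A separate argument, which does not need (1), treats link counts attached to few nodes (Theorem 4).

## II. AN EXACT IDENTITY FOR THE MOBILITY OF A SINGLE LINK

### A. Notation

Write $r_i=k_i^{\rm in}$ and $s_j=k_j^{\rm out}$. Let $\Omega$, assumed nonempty, be the set of $N\times N$ binary matrices $c$ with zero diagonal, row sums $r_i$ and column sums $s_j$. Brackets denote uniform averages over $\Omega$, and $\bar c=1-c$. Put

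$$\lambda_{ij}=r_is_j/m,\qquad p_{ij}=\min(1,\lambda_{ij}),\qquad v_{ij}=\min(\lambda_{ij},1/\lambda_{ij}).$$

The matrix $\lambda$ has the same row and column sums as $c$, and $\lambda_{ij}\lambda_{kl}=\lambda_{il}\lambda_{kj}$.

A *cell* is a pair $e=(i,j)$ with $i\ne j$ and $\lambda_e>0$. It is *light* if $\lambda_e\le1$ and *heavy* otherwise. Heavy cells join hubs and tend to be occupied, so we use the variables

$$x_e=c_e\ \ (e\text{ light}),\qquad x_e=\bar c_e\ \ (e\text{ heavy}).$$

For a set $H$ of cells, $x_H,c_H,p_H,v_H$ denote products over $H$. Call $H$ *admissible* if it has at most $r_i$ light cells in each row $i$ and at most $s_j$ in each column $j$. Otherwise $x_H=0$ on $\Omega$.

Condition (1) is assumed in Sections II–V. Since $J\ge r_{\max}+s_{\max}\ge2$, it forces $m$ to be large. Constants $C$ are absolute unless stated otherwise. We often use

$$\sum_l\theta_ls_l\le J_s\quad\text{whenever}\quad 0\le\theta_l\le1,\ \ \sum_l\theta_l\le r_{\max}, \tag{2}$$

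and its transpose. In particular (2) applies to $\theta_l=p_{il}$ and to $\theta_l=c_{il}$.

### B. Edge swaps through a given cell

Fix a nonempty admissible $H$ with $|H|\le m/2$. Choose $e=(i,j)\in H$, which must be light if $H$ has any light cell. Put $K=H\setminus\{e\}$, and let $K_0$ be the set of light cells of $K$.

A pair $t=(k,l)$ is a *partner* if $k\ne i$, $l\ne j$, and $(k,l),(i,l),(k,j)$ are light cells outside $K$. The set $\mathcal P$ of partners satisfies

$$\sum_{t\notin\mathcal P}\lambda_t\le6J,\qquad \sum_{t\in\mathcal P}\lambda_{kl}(\lambda_{kl}+\lambda_{il}+\lambda_{kj})\le2J. \tag{3}$$

To see this, call column $l$ *blocked* if $l\in\{i,j\}$, or $r_{\max}s_l>m$, or $(i,l)\in K_0$. Define blocked rows symmetrically. By (2), the blocked rows and columns have total degree at most $4J$. A pair outside them with $\lambda_t>0$ is a partner unless $k=l$ or $t\in K_0$. Each of these exceptions contributes at most $J$, again by (2). For the second inequality, replace the three bracketed $\lambda$'s by $p$'s and use (2).

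For $t\in\mathcal P$ define

$$I_t^+=c_ec_{kl}\bar c_{il}\bar c_{kj},\qquad I_t^-=\bar c_e\bar c_{kl}c_{il}c_{kj},\qquad n^\pm=\sum_{t\in\mathcal P}I^\pm_t .$$

The *link mobilities* $n^+$ and $n^-$ count the swaps with partners that remove and create the link $e$. The swap $F_t$ maps $\{I_t^-=1\}$ bijectively onto $\{I_t^+=1\}$ and preserves $x_K$. Hence, for every function $G$,

$$\langle x_KI_t^+G\rangle=\langle x_KI_t^-\,G\circ F_t\rangle. \tag{4}$$

### C. Bounds on the link mobilities

The first estimate is a standard switching argument [13,11].

**Lemma 1.** *If $|H|\le m/2$, then $\langle x_H\rangle\le4^{|H|}v_H$.*

*Proof.* By induction it suffices to show $\langle x_H\rangle\le4v_e\langle x_K\rangle$ for admissible $H$. We use $\langle x_Kn^+\rangle=\langle x_Kn^-\rangle$.

Let $e$ be light and $x_H=1$. At most $4J$ links lie in blocked rows or columns, at most $m/2$ lie in $K_0$, and at most $J$ links $(k,l)$ have $c_{il}=1$ or $c_{kj}=1$. Thus $n^+\ge m/4$. Since always $n^-\le r_is_j$, the claim follows.

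Let $e$ be heavy and $x_H=1$, so that $K_0=\emptyset$ and $c_e=0$. Row $i$ has at most $r_iJ_s/m\le\eta r_i$ heavy cells, and column $j$ has at most $\eta s_j$. So there are at least $(1-\eta)^2r_is_j$ pairs of light links $(i,l),(k,j)$. Each has $\lambda_{kl}<1$, and gives a swap unless $k=l$ or $c_{kl}=1$. These exceptions number at most $2J\le2\eta r_is_j$. Thus $n^-\ge r_is_j/4$, while always $n^+\le m$. ∎

### D. Calculation of the link mobilities

Put $M=m-1-|K_0|$ and $R=r's'$, where $r'$ and $s'$ are the degrees of row $i$ and column $j$ not used by $K_0$. On the event $x_K=1$, the degree constraints give exactly

$$n^+=c_e(M-U),\qquad n^-=\bar c_e(R-U'),$$

where

$$U={\sum}'c_{kl}+\sum_{\mathcal P}c_{kl}(c_{il}+c_{kj}-c_{il}c_{kj}),\qquad U'={\sum}''c_{il}c_{kj}+\sum_{\mathcal P}c_{il}c_{kj}c_{kl}.$$

Here $\sum'$ runs over cells outside $\mathcal P\cup K_0\cup\{e\}$. The sum $\sum''$ runs over pairs $(k,l)\notin\mathcal P$ for which $(i,l)$ and $(k,j)$ are cells outside $K_0\cup\{e\}$. Set

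$$b=\frac{R}{M+R},\qquad g=\frac{c_eU-\bar c_eU'}{M+R}.$$

Summing (4) over partners gives our basic identity:

$$\langle x_K(c_e-b-g)G\rangle=\frac1{M+R}\sum_{t\in\mathcal P}\langle x_KI_t^-(G\circ F_t-G)\rangle. \tag{5}$$

To iterate (5) we need $g$ to be small as a polynomial. We multiply polynomials using $x_e^2=x_e$, and for $8\le A\le16$ define

$$\Big\|\sum_Ba_Bx_B\Big\|_A=\sum_B|a_B|A^{|B|}v_B .$$

By Lemma 1, $|\langle P\rangle|\le\|P\|_A$ for every polynomial $P$ of degree at most $m/2$.

**Lemma 2.** *Uniformly for $8\le A\le 16$,*

$$\|x_Kg\|_A\le C\eta\|x_H\|_A,\qquad \frac{1}{M+R}\sum_{t\in\mathcal P}\|x_KI_t^-\|_A\le C\|x_H\|_A. \tag{6}$$

*There is a polynomial $P_H$ of degree at most $|H|+3$, with $\|P_H\|_A\le\frac13\|x_H\|_A$, such that for all $G$*

$$\langle x_HG\rangle=\langle P_HG\rangle\pm\frac1{M+R}\sum_{t\in\mathcal P}\langle x_KI_t^-(G\circ F_t-G)\rangle. \tag{7}$$

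*Proof.* Multiplying $x_B$ by $c_f$ multiplies its norm by at most $2Ap_f$, unless $f$ is a light cell of $B$. For $f\notin B$, multiplying by $\bar c_f$ costs at most $2Ap_f/\lambda_f$. Each term of $c_eU$, $\bar c_eU'$ and $I_t^-$ involves distinct cells outside $K_0$. Using (3) and $p_{il}p_{kj}\le\lambda_e\lambda_{kl}$, we get

$$\|x_Kc_eU\|_A+\|x_K\bar c_eU'\|_A\le Cp_eJ\|x_K\|_A,\qquad \sum_t\|x_KI_t^-\|_A\le Cp_em\|x_K\|_A.$$

Always $M\ge m/2$, and $R=m\lambda_e$ when $e$ is heavy. Hence $M+R\ge mp_e/(2v_e)$, which proves (6).

If $e$ is light, take $P_H=x_K(b+g)$ and note that $b\le2v_e$. If $e$ is heavy, take $P_H=x_K(1-b-g)$ and note that $1-b\le v_e$. In both cases (5) becomes (7), and $\|P_H\|_A\le(2/A+C\eta)\|x_H\|_A$. ∎

We also need a lower bound. Let $H$ be an admissible set of $q$ light cells. Then $b\ge\lambda_e/(2q^2)$, and (5) with $G=1$ gives $\langle x_H\rangle=b\langle x_K\rangle+O_q(\eta v_H)$. By induction, for $\eta$ small enough in terms of $q$,

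$$\langle c_H\rangle\ge p_H/C_q. \tag{8}$$

## III. CUMULANTS OF POLYNOMIAL OBSERVABLES

Consider a real observable $X=\sum_{1\le|B|\le q}a_Bc_B$. Motif counts, assortativity and the mobility itself have this form, up to an additive constant. Define

$$\mu=\sum_B|a_B|p_B,\qquad L=\max_{B'\ne\emptyset}\ \sum_{B\supseteq B'}|a_B|\,p_{B\setminus B'}. \tag{9}$$

The *influence* $L$ measures the largest expected effect of a few given links, as in [14]. Both numbers can be computed from the degrees and the coefficients.

**Theorem 1.** *Under (1), the cumulants of $X$ satisfy*

$$|\kappa_n(X)|\le C_{n,q}\,\mu L^{n-1}\qquad(n\ge2). \tag{10}$$

*Consider a sequence of such ensembles and observables with $q$ fixed. If $\sigma/L\to\infty$ and $\mu/L$ is bounded by a fixed power of $\sigma/L$, then $X^*$ converges in distribution to a standard Gaussian. In particular this holds if $m\to\infty$ and $\sigma\ge m^\epsilon L$ for a fixed $\epsilon>0$.*

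*Proof.* We prove (10) for $X=\sum a_Bx_B$, with $v$ replacing $p$ in (9). This suffices, because rewriting a polynomial in the variables $x$ and dropping the constant term increases $\mu$ and $L$ by at most $2^q$.

At most $2m$ variables $x_e$ equal 1, so $|X|\le L(2m+1)^q$. Also $v_e\ge1/m$, so $\langle|X|\rangle\le m^q\mu$. These bounds settle the case $m<4(qn+3)$, which we now exclude.

Write $\langle P\rangle_z=\langle Pe^{zX}\rangle/\langle e^{zX}\rangle$, and expand $\langle x_H\rangle_z=\sum_n\rho_{H,n}z^n$ near $z=0$. Put

$$A_n=16-\frac8{n+1},\qquad \beta_n=\max_{|H|\le m/2}\frac{|\rho_{H,n}|}{\|x_H\|_{A_n}} .$$

We show by induction that $\beta_n\le C_{n,q}L^n$. Lemma 1 gives $\beta_0\le1$. Let $n\ge1$. Empty and inadmissible sets have $\rho_{H,n}=0$.

*Large sets, $|H|>m/4$.* For $|z|\le1/(2\max|X|)$ we have $|\langle x_H\rangle_z|\le5\langle x_H\rangle$. Cauchy's estimate and Lemma 1 give

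$$\frac{|\rho_{H,n}|}{\|x_H\|_{A_n}}\le5\cdot2^{-m/4}\big(2L(2m+1)^q\big)^n\le C_{n,q}L^n .$$

*Small sets, $|H|\le m/4$.* On $\{I_t^-=1\}$, the increment $X\circ F_t-X$ equals a polynomial $D_t$. It is a sum of terms $\pm a_Bx_{B\setminus\square}$, where $\square$ is the set of four swapped cells and $B$ meets $\square$. For any set $K'$, grouping these terms by the nonempty set $B\cap(K'\cup\square)$ gives

$$\|x_{K'}D_t\|_A\le16^q(|K'|+5)^qL\,\|x_{K'}\|_A .$$

Apply (7) with $G=e^{zX}$, divide by $\langle e^{zX}\rangle$, expand $e^{zD_t}-1$, and compare coefficients of $z^n$. All polynomials that occur have degree at most $m/4+3+qn\le m/2$. By (6),

$$|\rho_{H,n}|\le\tfrac13\beta_n\|x_H\|_{A_n}+C_{n,q}\sum_{a=1}^n\beta_{n-a}L^a|H|^{qa}\|x_H\|_{A_{n-a}} .$$

The factor $|H|^{qa}(A_{n-a}/A_n)^{|H|}$ is bounded in terms of $n$ and $q$. The two cases together give $\beta_n\le\beta_n/3+C_{n,q}L^n$, which completes the induction.

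Since $\kappa_{n+1}=n!\sum_Ba_B\rho_{B,n}$, we obtain (10). Under the hypotheses of the limit statement, $|\kappa_n(X^*)|\le C_{n,q}(\mu/L)(L/\sigma)^n\to0$ for all sufficiently large $n$. By Janson [15, Theorem 1], standardised variables whose cumulants of all sufficiently high orders tend to zero converge to a standard Gaussian. The last assertion follows from $\mu\le L\sum_ep_e\le mL$. ∎

The bound on $\beta_1$ will be used again. For $q\le4$ and polynomials $P$ of degree at most $m/2$,

$$|{\rm Cov}(P,X)|\le CL\|P\|_{16}. \tag{11}$$

## IV. DEGREE-DEGREE CORRELATIONS AND SMALL P-VALUES

Now let $X=\sum_ew_ec_e$ with real $|w_e|\le1$. An example is the number of links between two degree classes, which is $m$ times an entry of the correlation kernel $W$ of [3]. Define

$$V=\min_{\alpha,\alpha'\in\mathbb R^N}\ \sum_{i\ne j}\tilde v_{ij}(w_{ij}-\alpha_i-\alpha'_j)^2,\qquad \tilde v_e=\frac{\lambda_e}{(1+\lambda_e)^2}\in[v_e/4,\,v_e].$$

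Let $\Phi$ be the standard Gaussian distribution function.

**Theorem 2.** *Under (1), the following hold with absolute constants.*

*(a) There is $\delta>0$ such that $Z(z)=\langle\exp\sum_ez_ec_e\rangle$ is nonzero for all complex $z$ with $\max_e|z_e|\le\delta$.*

*(b) $\sigma^2=(1+O(\sqrt\eta))\,V$.*

*(c) If $V>0$, then $\sup_y|\Pr(X^*\le y)-\Phi(y)|\le C/\sigma$. Moreover, for $0\le y\le\sigma/C$,*

$$\frac{\Pr(X^*\ge y)}{1-\Phi(y)}=e^{O(y^3/\sigma)}\Big(1+O\Big(\frac{1+y}\sigma\Big)\Big).$$

Thus $X^*$ is asymptotically Gaussian however slowly $\sigma$ diverges. Gaussian p-values then have vanishing relative error for Z-scores of size $o(\sigma^{1/3})$. The rate $1/\sigma$ cannot be improved for integer-valued $X$.

### A. Absence of zeros

Put $G=\exp\sum z_ec_e$ and $\beta=\max_{|H|\le m/2}|\langle x_HG\rangle|/\|x_H\|_8$. A swap multiplies $G$ by a constant within $5\delta$ of 1. For small $\delta$, (6) and (7) therefore show that sets with $0<|H|\le m/4$ contribute at most $\beta/2$ to this maximum. By Lemma 1, larger sets contribute at most $\theta=2^{-m/4}e^{\delta m}$. Hence

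$$\beta\le\max(|Z(z)|,\theta).$$

Choose $17\delta<\frac14\log2$, so that $\theta<e^{-16\delta m}$. Follow $Z(uz)$ for $u\in[0,1]$, starting from $Z(0)=1$. As long as $|Z(uz)|\ge\theta$,

$$\Big|\frac{d}{du}\log Z(uz)\Big|\le\delta\sum_e\|c_e\|_8\le16\delta m .$$

This keeps $|Z(uz)|\ge e^{-16\delta m}>\theta$ for all $u\le 1$, and proves (a). It also gives $\beta=|Z(z)|$, so that

$$|\partial_e\log Z(z)-\chi_e|\le8v_e\qquad(\max_f|z_f|\le\delta), \tag{12}$$

where $\chi_e$ is 0 for light cells and 1 for heavy cells.

### B. Calculation of the variance

Let $h_{ij}=w_{ij}-\alpha_i-\alpha'_j$ attain the minimum $V$. Then $X-\sum h_ec_e$ is constant on $\Omega$. Also $h$ is orthogonal, with weights $\tilde v$, to every sum of a row function and a column function. Let $\hat h$ equal $h$ on light cells and zero on all other pairs.

Take $H=\{e\}$ in Section II, and write $g_e$ for $g$. Here $M+R=m(1+\lambda_e)-1$. Use (5) with $G=1$ for single cells, and for the pair $\{e,t\}$ with the light cell $t$ distinguished. This gives, for each partner $t$ of $e$,

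$$\langle c_ec_t\rangle=\frac{\lambda_e}{1+\lambda_e}\,\frac{\lambda_t}{1+\lambda_t}+O(\eta p_e\lambda_t).$$

By (4) and Lemma 1, $\langle I_t^-\rangle=\langle I_t^+\rangle=\langle c_ec_t\rangle+O(p_e\lambda_t(\lambda_{il}+\lambda_{kj}))$. Consequently

$$\frac{\langle I_t^-\rangle}{M+R}=\tilde v_e\frac{\lambda_t}m(1+\epsilon_{et}),\qquad |\epsilon_{et}|\le C(\eta+\lambda_{kl}+\lambda_{il}+\lambda_{kj}).$$

Set $\epsilon_{et}=-1$ for all pairs $t$ that are not partners. Then (3) gives $\sum_t(\lambda_t/m)\epsilon_{et}^2\le C\eta$.

Now apply (5) with $G=X-\langle X\rangle$, multiply by $h_e$, and sum over $e$. With $d_{et}=h_e+\hat h_{kl}-\hat h_{il}-\hat h_{kj}$, we find

$$\sigma^2=\sum_{e,t}\tilde v_eh_e\frac{\lambda_t}md_{et}+\sum_{e,t}\tilde v_eh_e\frac{\lambda_t}m\epsilon_{et}d_{et}+\sum_{e,f}h_eh_f\,{\rm Cov}(g_e,c_f). \tag{13}$$

The average $\sum_t(\lambda_t/m)d_{et}$ equals $h_e$ plus a function of $i$ plus a function of $j$. So the first term of (13) is exactly $V$.

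For the second term, use $\tilde v_e\le\lambda_e$, $\lambda_e\lambda_{kl}=\lambda_{il}\lambda_{kj}$ and $\sum_f\lambda_f\hat h_f^2\le4V$. These give $\sum_{e,t}\tilde v_e(\lambda_t/m)d_{et}^2\le CV$. By Cauchy–Schwarz, the second term is $O(\sqrt\eta\,V)$.

For the third term, apply (11) and (6) to observables $\sum_f\pm c_f$, which have influence 1. This gives $\sum_f|{\rm Cov}(g_e,c_f)|\le C\eta v_e$. The Appendix shows that every sum $\sum_e\pm g_e$ has influence at most $C$. Hence (11) with $P=x_f$ also gives $\sum_e|{\rm Cov}(g_e,c_f)|\le Cv_f$. By Cauchy–Schwarz, the third term is $O(\sqrt\eta\,V)$. This proves (b).

### C. Accuracy of Gaussian p-values

Let $\max_f|z_f|\le\delta/2$. Apply Cauchy's estimate to (12) along an arbitrary direction with unimodular entries. It yields

$$\sum_f|\partial_e\partial_f\log Z(z)|\le16v_e/\delta .$$

Put $\psi(\zeta)=\log Z(\zeta w)$ for $|\zeta|\le\delta/2$. The Hessian of $\log Z$ is a complex covariance matrix, so it vanishes on directions whose observable is constant on $\Omega$. Therefore

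$$|\psi''(\zeta)|=\Big|\sum_{e,f}h_eh_f\,\partial_e\partial_f\log Z\Big|\le CV\le C'\sigma^2 .$$

A second Cauchy estimate gives $|\kappa_n(X^*)|\le n!\,(C/\sigma)^{n-2}$ for all $n\ge3$.

For a standardised variable with $|\kappa_n|\le n!/\Delta^{n-2}$ for all $n\ge3$, both estimates in (c) hold with $\Delta$ in place of $\sigma$ [16, Corollary 2.1 and Lemma 2.3]. This completes the proof of Theorem 2. ∎

## V. MOTIF COUNTS IN EXAMPLE ENSEMBLES

Theorem 1 is stated in terms of $\sigma$. Here we bound $\sigma$ from below in three families. Copies of a motif are counted as subgraphs, not necessarily induced. A feed-forward loop has links $a\to b$, $b\to d$ and $a\to d$. A bi-fan has all four links from two nodes to two others.

**Theorem 3.** *The Z-score of $X$ converges to a standard Gaussian in each of the following cases, where $\epsilon_0>0$ is an absolute constant.*

*(a) $r_a\asymp s_a\asymp(N/a)^{1/(\gamma-1)}$ uniformly in $1\le a\le N$, with $2<\gamma<3$ fixed and $N\to\infty$, and $X$ counts feed-forward loops or directed 3-cycles. Here $\sigma\asymp N^{3-\gamma}$.*

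*(b) $r_{\max}s_{\max}\le\epsilon_0m$ and $\nu=\sum_ir_is_i/m\to\infty$, and $X$ counts reciprocated pairs or directed 3-cycles. If $r_i=s_i$ for all $i$, then $X$ may also count feed-forward loops.*

*(c) All degrees equal $d$, with $d\to\infty$ and $d\le N^{1-\epsilon}$ for a fixed $\epsilon>0$, and $X$ counts bi-fans.*

### A. Scale-free networks

In this subsection constants may depend on $\gamma$ and on the comparison constants in (a). We have $m\asymp N$ and $\eta\to0$. Put $\alpha=\gamma-1\in(1,2)$ and $\omega=N^{1-\alpha/2}$.

Assign node $a$ to class $u\in\mathbb Z$ if $2^u\le(N/a)^{1/\alpha}/\sqrt N<2^{u+1}$. Class $u$ has $O(\omega2^{-\alpha u})$ nodes, and $\lambda\asymp2^{u+u'}$ between classes $u$ and $u'$. Let $X_T$ count the copies whose nodes all lie in the *core* $|u|\le T$. We show that $X_T$ carries almost all of the fluctuation and is Gaussian.

*Copies that leave the core.* Assign classes $u_1,u_2,u_3$, of sizes $n_1,n_2,n_3$, to the three nodes of the motif, and consider the count of such copies. Write $\lambda_{12}=2^{u_1+u_2}$, and similarly for the other pairs and for $p$ and $v$.

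Expand the count in the variables $x$. Split its nonconstant part according to which links of the motif retain a factor $x$. A link without such a factor is heavy, so it has $p\asymp1$. For each part,

- $\mu$ is at most $Cn_1n_2n_3$ times a factor $v$ for each retained link and a factor $p$ for each other link;
- $L\le C(1+\max n_3p_{13}p_{23})$, where the maximum is over labellings in which the link between nodes 1 and 2 is retained.

By the $x$-version of (10) with $n=2$, the variance of the count is at most

$$Cn_1n_2n_3\,p_{12}p_{13}p_{23}+C\sum_{\rm labellings}n_1n_2\,v_{12}\,(n_3p_{13}p_{23})^2 .$$

Now $n_1n_2n_3\le C\omega^3(\lambda_{12}\lambda_{13}\lambda_{23})^{-\alpha/2}$ and $n_1n_2n_3^2\le C\omega^4(\lambda_{13}\lambda_{23})^{-\alpha}$. With $\theta=1-\alpha/2$ we have $\lambda^{-\alpha/2}p\le v^\theta$. The variance is therefore at most

$$C\omega^4(v_{12}v_{13}v_{23})^\theta\le C\omega^4\,2^{-2\theta\max_a|u_a|}.$$

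Summing standard deviations over all triples of classes gives

$${\rm Var}X\le C\omega^4,\qquad {\rm Var}(X-X_T)\le\epsilon_T\,\omega^4, \tag{14}$$

where $\epsilon_T\to0$ as $T\to\infty$, uniformly in $N$.

*Copies in the core.* For fixed $T$ the core has $O(\omega)$ nodes. So $X_T$ has $\mu=O(\omega^3)$ and $L=O(\omega)$, and (10) gives

$$\kappa_n(X_T)=O(\omega^{n+2})=o(\omega^{2n})\qquad(n\ge3). \tag{15}$$

It remains to bound the variance from below, uniformly in $T$. Fix a class $S$, with constant index, in which all cells are light. Then $|S|\asymp\omega$ and $\lambda\asymp1$ inside $S$. Take $T$ large enough for the core to contain $S$.

For a cell $e$ inside $S$, apply (5) with $H=\{e\}$ and $G=X_T-\langle X_T\rangle$. The term ${\rm Cov}(g_e,X_T)$ is $o(\omega)$, by (6) and (11). Partners with an end node in the core have total $\lambda$-weight $O(\omega\sqrt N)=o(m)$. Their swaps change $X_T$ by $O(\omega)$, so they contribute $o(\omega)$.

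For any other partner $t$, the swap increases $X_T$ by exactly the number of core copies through the new link $e$. Keep only the copies $B\ni e$ inside $S$. By (4), (8) and Lemma 1,

$$\langle I_t^-(X_T\circ F_t-X_T)\rangle\ge\sum_B\langle c_Bc_t(1-c_{il}-c_{kj})\rangle\ge\omega\lambda_t\,(C^{-1}-C\lambda_{il}-C\lambda_{kj}),$$

with $C$ independent of $T$. Summing over $t$ with (3) gives ${\rm Cov}(c_e,X_T)\ge\omega/C$ for large $N$.

Let $Y$ count the links inside $S$. Then ${\rm Cov}(Y,X_T)\ge\omega^3/C$, and ${\rm Var}\,Y\le C\omega^2$ by (10). Hence ${\rm Var}X_T\ge\omega^4/C$ for large $N$, with $C$ independent of $T$.

By (15), the Z-score of each $X_T$ is asymptotically Gaussian. Letting $T\to\infty$ in (14) proves (a), with $\sigma\asymp\omega^2=N^{3-\gamma}$. ∎

### B. Networks below the structural cutoff

If $r_{\max}s_{\max}\le\epsilon_0m$, then all cells are light and $\eta\le2\epsilon_0$. Each motif in (b) and (c) has $q\le4$ links, and each of its nodes meets at least two of them. We first show that

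$$\sigma^2\ge4^{-q}\langle X\rangle/2. \tag{16}$$

Given $c$, pair its links by a uniformly random matching, leaving one link alone if $m$ is odd. Each pair $(i,j),(k,l)$ spans the rectangle $\{i,k\}\times\{j,l\}$, and a lone link spans itself. Call a pair *free* if its rectangle has four off-diagonal entries and meets no other rectangle.

Swapping a free pair preserves all rectangles and the joint uniform law. These swaps commute, so they partition the probability space into cubes. On each cube, $X$ is a polynomial in independent signs, one for each free pair.

Call a copy $B$ in $c$ *good* if its links lie in $q$ distinct free pairs, and the $2q$ end nodes of their mates are distinct and lie outside $B$. Each of those nodes belongs to only one of the $q$ rectangles. It therefore cannot occur in a copy that uses one cell from each rectangle, and $B$ is the only such copy. The product of the $q$ corresponding signs thus has coefficient $\pm2^{-q}$ in $X$. Distinct good copies give distinct products, so $\sigma^2$ is at least $4^{-q}$ times the expected number of good copies.

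Given $c$ and $B$, reveal the mates of the links of $B$. With probability $1-O(\epsilon_0)$, the mates exist, their end nodes are as required, and the other corners of the rectangles are not links. Indeed, these requirements exclude only $O(r_{\max}s_{\max})$ possible mates at each step. One of these rectangles can then meet another rectangle only if a further matched pair joins a link in the row of one of its corners to a link in the column of that corner. This also has probability $O(r_{\max}s_{\max}/m)$. So $B$ is good with probability at least $1/2$, which proves (16).

Omit inadmissible copies from $X$, since they never occur. Then (8) and (16) give $\sigma^2\ge\mu/C$. Directly from (9):

- reciprocated pairs have $\mu\asymp\nu^2$ and $L=1$;
- 3-cycles, and feed-forward loops when $r=s$, have $\mu\asymp\nu^3$ and $L\le C\nu$;
- bi-fans in case (c) have $\mu\asymp d^4$ and $L\le C(1+d^3/N)$.

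In every case $\mu\to\infty$ and $1\le L\le C\mu^{1/2-\theta}$ for a fixed $\theta>0$. Theorem 1 now proves (b) and (c). ∎

## VI. ARBITRARY DEGREE SEQUENCES AND TAILORED ENSEMBLES

We now drop (1), and allow any measure on $\Omega$ of the form $\Pr(c)\propto\prod_ey_e^{c_e}$ with $y_e\ge0$ and nonzero total weight. This includes the ensembles that [3] tailors to a degree-degree correlation kernel.

**Theorem 4.** *Let $E$ be a set of cells contained in a union of $\tau$ rows and columns, and let $X$ count the links in $E$. For any degrees and any such measure, the probability generating function of $X$ has no nonzero root with $|\arg z|<\pi/\tau$. If $\sigma>0$, then*

$$\sup_y|\Pr(X^*\le y)-\Phi(y)|\le C\tau/\sigma .$$

For the links between node sets $S$ and $S'$, one may take $\tau=\min(|S|,|S'|)$.

*Proof.* Let $\mathcal Z(y)=\sum_{c\in\Omega}\prod y_e^{c_e}$, regarded as a polynomial in the variables of the cells with positive weight. All other variables are set to zero.

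*One row.* A polynomial is *stable* if it does not vanish when all its variables lie in the open upper half-plane. Elementary symmetric polynomials are stable. Differentiation, and setting a variable to zero, preserve stability unless they give the zero polynomial [17].

Fix a row $i$ and positive weights outside it. For each column $j$, form the elementary symmetric polynomial of degree $s_j$ in $y_{ij}$ and the $y_{kj}t_k$ with $k\ne i$, omitting cells of zero weight. The product over $j$ is stable in the variables $y_{ij}$ and $t_k$. Its coefficient of $\prod_{k\ne i}t_k^{r_k}$ is $\mathcal Z$. So $\mathcal Z$ is stable, and homogeneous, in the variables of row $i$.

For a positive vector $a$ and a real vector $a'$ in these variables, $t\mapsto\mathcal Z(ta+a')$ then has only real roots. It follows that $|\mathcal Z(a+\mathrm ia')|\ge\mathcal Z(a)$. Hence, for all real $u$,

$$|\mathcal Z(e^{u+\mathrm i\phi})|\ge(\cos\phi_0)^m\mathcal Z(e^u) \tag{17}$$

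whenever $\phi$ is supported on one row and $\max|\phi_e|\le\phi_0<\pi/2$. The same holds for one column.

*Convexity.* Changing every phase by at most $\epsilon$ changes $\mathcal Z$ by at most $m\epsilon\mathcal Z(e^u)$. So the phase vectors in (17) lie in a connected open set $\mathcal U$ such that $\mathcal Z(e^{u+\mathrm i\phi})\ne0$ for all $\phi\in\mathcal U$ and all real $u$. Bochner's theorem says that a function holomorphic on the tube over a connected open set extends to the tube over its convex hull [18, Theorem 2.5.10]. Applied to $1/\mathcal Z$, it shows that $\mathcal Z$ does not vanish over the convex hull of $\mathcal U$.

Partition $E$ into sets $E_1,\dots,E_\tau$, with $E_a$ inside a row or column $\ell_a$. Adding a constant phase along a row or column only multiplies $\mathcal Z$ by a unimodular number. Up to such changes, $\vartheta\mathbf 1_E$ is the average of the vectors $\tau\vartheta(\mathbf 1_{E_a}-\frac12\mathbf 1_{\ell_a})$. These lie in $\mathcal U$ when $|\vartheta|<\pi/\tau$, which proves the statement about roots.

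Michelen and Sahasrabudhe [19] prove that a variable on $\{0,\dots,n\}$, whose generating function has all roots in $|\arg z|\ge\delta$, has Kolmogorov distance $O(1/(\delta\sigma))$ from the Gaussian after standardisation. We apply this to $X-\min X$. ∎

The angle $\pi/\tau$ is sharp. Take degrees equal to 0 or 1, with unit weights on a single alternating cycle of $2\tau$ cells, and let $E$ be every second cell. The generating function is then $(1+z^\tau)/2$.

## VII. CONCLUSION

Roberts and Coolen used the near-constancy of the mobility to decide when sampling bias can be ignored. We have shown that a weaker condition on the degrees makes the mobilities of single links nearly constant, in a form that can be iterated. This controls all cumulants, and gives Gaussian Z-scores for linear observables and for the motif counts of Theorem 3.

Identity (5) is a switching identity in the tradition of [13,11], solved in the manner of the Kirkwood–Salsburg equations [20]. Cumulant bounds for uniform pairings were developed in [21]. Theorem 2(a) is an analogue, for prescribed degrees, of Barvinok's zero-free region for the permanent [22]. The route from zeros to limit laws in Section VI follows [23,19].

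Some condition such as $\sigma\gg L$ is necessary, since short cycle counts at bounded degree have Poisson limits. For nonlinear observables we have proved convergence in distribution only, not relative accuracy in the tails. We expect that, under the uniform measure, bounded linear observables with diverging variance are Gaussian for every degree sequence. We have not proved this: without the hub condition, our only result is Theorem 4.

## APPENDIX: INFLUENCE OF THE CORRECTION TERMS

We verify that $\sum_e\pm g_e$, with $K=\emptyset$, has influence at most $C$. Expand it in the variables $c$. Each quadruple $(i,j,k,l)$ contributes a bounded number of terms, with coefficients of size $1/(M+R)\le1/\max(m,m\lambda_e)$.

Each term contains a *base pair*, either $\{e,(k,l)\}$ or $\{(i,l),(k,j)\}$. The ordered base pair determines the quadruple. Any further cell $f$ of the term is either light or equal to $e$, so the coefficient is at most $1/(m\lambda_f)$. Moreover, the base pair consists of one cell in the row of $f$ and one in its column.

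Fix $B'\ne\emptyset$ in (9), and split the terms containing $B'$ into three groups.

- If $B'$ contains the whole base pair, there are boundedly many terms.
- If $B'$ contains exactly one cell of the base pair, summing over the other gives at most $C\sum_fp_f/m\le C$.
- Otherwise $B'$ contains a further cell $f$. Summing the $p$-weights of the base pair gives at most $m\lambda_f$, which is cancelled by the coefficient.

Each group contributes at most $C$. ∎
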